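\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathbb F}
\newcommand{\TT}{\mathbb T}
\newcommand{\Sym}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\sZ}{\mathscr Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
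\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}

\title{\bf Open-Loop and Closed-Loop Solvability of Infinite Horizon Indefinite Mean-Field Linear-Quadratic Problems with Switching in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study an indefinite linear-quadratic problem on an infinite horizon for a stochastic evolution equation with conditional mean-field terms, driven by a scalar Brownian motion and a finite Markov chain. Each regime has its own $C_0$-semigroup generators. The control operators are bounded, while the state may enter the noise and the cost through unbounded admissible operators. We prove that three properties are equivalent: open-loop solvability at all initial pairs, closed-loop solvability with admissible (possibly unbounded) gains, and the existence of a stabilizing solution to a system of operator Riccati equations together with a range condition. Stabilizability, uniform convexity and uniqueness of optimal controls are not assumed. The finite-dimensional case is a theorem of Mei, Wang, Wei and Yong. When the generators are the only unbounded coefficients, we also show that bounded gains suffice for all choices of the remaining data if and only if the control space is finite-dimensional or all the generators are bounded.

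\medskip
\noindent{\bf Keywords:} Indefinite linear-quadratic control, infinite horizon, conditional mean-field, Markov switching, stochastic evolution equation, admissible feedback.

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 93E20, 49N10, 93C25, 60H15.

\section{Introduction}

The Riccati approach to stochastic linear-quadratic (LQ) control goes back to Wonham \cite{Won}. Chen--Li--Zhou \cite{CLZ} showed that indefinite control weights are meaningful when the control enters the noise, and Ait Rami--Zhou \cite{AZ} treated such weights on an infinite horizon. On a finite horizon, a problem may have an optimal control at every initial pair and yet no optimal feedback \cite{SLY}. Sun--Yong \cite{SY} proved that this cannot happen on an infinite horizon with constant coefficients. Their theory was carried over to mean-field equations by Li--Shi--Yong \cite{LSY} and to switching diffusions by Wu--Li--Zhang \cite{WLZ}. Building on the positive definite case \cite{MWY}, Mei--Wang--Wei--Yong \cite[Theorem 4.1]{MWWY} obtained the equivalence of open-loop and closed-loop solvability with both switching and conditional mean-field terms. More recently, Ding--Wu--Xiong--Zhang \cite{DWXZ} characterized closed-loop solvability when the state jumps with the chain, and Sun--Yuan--Zuo \cite{SYZ} studied stabilization from individual initial states. In all these works the state is finite-dimensional, which excludes partial differential equations and delay equations.

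For stochastic evolution equations, Tessitore \cite{Tes} studied Riccati equations with definite weights, and L\"u \cite{Lu19,Lu20} studied optimal feedback on a finite horizon, without and with mean-field terms. The closest infinite-dimensional result to ours is deterministic. Extending work of Zwart \cite{Zw}, Mikkola \cite{Mik} showed, for well-posed systems with indefinite costs, that a \emph{unique} optimal control is generated by a generalized feedback, which is well posed under regularity assumptions. See also Hastir--Reis \cite{HR}. These deterministic papers allow unbounded control operators, which we do not. We know of no earlier result that derives closed-loop solvability of a stochastic evolution equation from the mere existence of optimal controls.

We now describe the problem. Let $\alpha(\cdot)$ be a Markov chain on $\cM=\{1,\dots,m_0\}$ with generator $(\lambda_{\iota\jmath})$ and with $\PP(\alpha(0)=\iota)>0$ for all $\iota$. Let $W(\cdot)$ be an independent scalar Brownian motion. We realize them on the product $\Omega^\alpha\times\Omega^W$ of their canonical spaces, and denote by $\FF^\alpha$ and $\FF$ the augmented filtrations of $\alpha$ and of $(\alpha,W)$. Put
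\[
\Pi_2=\E[\,\cdot\,|\cF^\alpha_\infty],\qquad \Pi_1=I-\Pi_2,\qquad \varphi_k=\Pi_k\varphi
\]
for a random variable or process $\varphi$. On $\cF_t$-measurable variables, $\Pi_2=\E[\,\cdot\,|\cF_t^\alpha]$. Let $H,U,V$ be real separable Hilbert spaces. The $H$-valued state $X=X_1+X_2$ and the $U$-valued control $u=u_1+u_2$ obey
\begin{equation}\label{state}
\left\{\begin{aligned}
&dX_1=[A_1X_1+B_1u_1+b_1]\,dt+\Big[\sum_{k=1}^2(C_kG_kX_k+D_ku_k)+\sigma\Big]dW,\\
&dX_2=[A_2X_2+B_2u_2+b_2]\,dt,\qquad t\ge s,\qquad X(s)=x,
\end{aligned}\right.
\end{equation}
where every operator is evaluated at $\alpha(t)$. The cost is
\begin{equation}\label{cost}
\begin{aligned}
&J(s,x;u)=\sum_{k=1}^2\E\int_s^\infty\big[\ell_k(G_kX_k,u_k)+2\ip{q_k}{G_kX_k}+2\ip{r_k}{u_k}\big]dt,\\
&\ell_k(y,w)=\ip{Q_ky}{y}+2\ip{S_ky}{w}+\ip{R_kw}{w}.
\end{aligned}
\end{equation}
The $A_k(\iota)$ are arbitrary generators of $C_0$-semigroups, and their domains need not be related. The $G_k(\iota)$ are admissible observation operators with values in $V$. Examples are the gradient for the Dirichlet heat equation and a point delay for a delay equation. All other operators are bounded.

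\medskip
\noindent{\bf Problem (MF-LQ)$^\infty$.} Given $s\ge0$ and $x\in L^2_{\cF_s}(\Omega;H)$, minimize \eqref{cost} over the controls $u\in L^2_\FF(s,\infty;U)$ for which \eqref{state} has a solution with $X$, $G_1X_1$ and $G_2X_2$ square integrable on $[s,\infty)\times\Omega$.
\medskip

Take $H=V=\mathbb R^n$, $U=\mathbb R^m$, $G_k=I$, $A_1=A$, $A_2=A+\bar A$, and likewise for the other coefficients. Then this is the problem of \cite{MWWY}, written in the orthogonally decomposed form of Mei--Wei--Yong that is used there. Our results are the following.

\begin{itemize}
\item Open-loop solvability at all initial pairs, closed-loop solvability, and stabilizing solvability of algebraic Riccati equations (AREs) with a range condition are equivalent (Theorem \ref{main}). Here the gains are admissible operators and may be unbounded. We describe all optimal closed-loop strategies. The gain we construct has at most half the order of the generator, and this order is attained (Example \ref{heat}).
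\item Suppose $G_k=I$. Bounded gains suffice for all data if and only if $\dim U<\infty$ or all the generators are bounded (Theorem \ref{bounded}). Thus the theorem of \cite{MWWY} holds with bounded gains for every such system with finitely many controls. With infinitely many controls, a single unbounded generator always produces a counterexample.
\end{itemize}

The proofs in \cite{SY,MWWY} regularize the cost, bound the regularized gains in norm, and extract a convergent subsequence. By Theorem \ref{bounded}, one cannot hope for a bounded limit here. We instead select the optimal process of least norm and average it over the event that the chain has not yet jumped. This gives a deterministic semigroup with an output, and the gain is read off as in Weiss's representation theorem \cite{Wei}. The use of the optimal semigroup follows \cite{Zw,Mik}. The difficulty specific to the stochastic case is that the unbounded gain enters the noise, where it need not be a small perturbation even on short time intervals. So it is not clear that the closed-loop equation is well posed. We show that minimality of the norm yields a Lyapunov inequality, which is enough for the classical method of continuity.

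Section \ref{sec:pre} develops the calculus needed for switching generators. Section \ref{sec:feed} constructs the optimal feedback for a homogeneous problem without mean-field terms. The equivalence theorem is proved in Section \ref{sec:sol}, and bounded gains are discussed in Section \ref{sec:bdd}. Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\cL$ for bounded operators and $\Sym$ for bounded self-adjoint operators. Domains carry the graph norm. The space $L^2_\FF(s,T;\cdot)$ of progressively measurable processes has the norm $\|\varphi\|_{s,T}=(\E\int_s^T|\varphi|^2dt)^{1/2}$, and $\|\xi\|=(\E|\xi|^2)^{1/2}$ for a random variable $\xi$. Put
\[
\Lambda[N](\iota)=\sum_\jmath\lambda_{\iota\jmath}N(\jmath),\qquad\lambda_\iota=-\lambda_{\iota\iota},\qquad\bar\lambda=\max_\iota\lambda_\iota,\qquad\PP_\iota=\PP(\,\cdot\,|\alpha(0)=\iota).
\]
The constant $K$ may change from line to line.

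Let $A=(A(\iota))_{\iota\in\cM}$ be generators of $C_0$-semigroups on $H$, and let $\mathbb H$ be a separable Hilbert space. A family $F(\iota)\in\cL(\Dom A(\iota),\mathbb H)$ is \emph{admissible} for $A$ if
\[
\int_0^1|F(\iota)e^{tA(\iota)}h|^2dt\le K|h|^2,\qquad h\in\Dom A(\iota),\quad\iota\in\cM.
\]
A similar bound then holds on every bounded interval. Our only standing hypothesis is the following.

\medskip
\noindent{\bf (A1).} For $k=1,2$ and $\iota\in\cM$, $A_k(\iota)$ generates a $C_0$-semigroup on $H$, the $V$-valued family $G_k$ is admissible for $A_k$, and
\begin{gather*}
B_k(\iota),D_k(\iota)\in\cL(U,H),\qquad C_k(\iota)\in\cL(V,H),\\
Q_k(\iota)\in\Sym(V),\qquad S_k(\iota)\in\cL(V,U),\qquad R_k(\iota)\in\Sym(U),\\
b,\sigma\in L^2_\FF(0,\infty;H),\qquad q\in L^2_\FF(0,\infty;V),\qquad r\in L^2_\FF(0,\infty;U).
\end{gather*}

The lemmas of this section also hold under each $\PP_\iota$. They hold with the same proofs \emph{when $W$ is deleted}, that is, when $\FF$ is replaced by $\FF^\alpha$ and all diffusion terms are zero.

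\subsection{Trajectories and their outputs}

Let $\Phi(t,a)$ be the ordered product of the semigroups of $A$ along the path of $\alpha$ on $[a,t]$. Let $n(a,t)$ be the number of jumps in $(a,t]$. Given $\cF_a$, it is dominated by a Poisson variable with mean $\bar\lambda(t-a)$. Since $\|\Phi(t,a)\|_{\cL(H)}\le K^{1+n(a,t)}e^{K(t-a)}$, there is $\mu_0>0$ such that
\begin{equation}\label{Phi}
\E\big[\|\Phi(t,a)\|_{\cL(H)}^2\,\big|\,\cF_a\big]\le Ke^{2\mu_0(t-a)}.
\end{equation}
For $x\in L^2_{\cF_s}(\Omega;H)$ and $f,g\in L^2_\FF(s,T;H)$, the \emph{$A$-trajectory with data $(x,f,g)$} is
\begin{equation}\label{mild}
X(t)=\Phi(t,s)x+\int_s^t\Phi(t,a)f(a)\,da+\int_s^t\Phi(t,a)g(a)\,dW(a).
\end{equation}
The It\^o integral is taken with the path of $\alpha$ frozen. For almost every such path, $t\mapsto X(t)$ is continuous in $L^2(\Omega^W;H)$. By \eqref{Phi}, $X(t)\in L^2_{\cF_t}(\Omega;H)$ depends continuously on the data, locally uniformly in $t$. Note that $\Pi_2X$ is the trajectory with data $(\Pi_2x,\Pi_2f,0)$.

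Put $I_\beta(\iota)=\beta(\beta-A(\iota))^{-1}$ for large $\beta$. We apply unbounded operators to trajectories through these approximations. For a single semigroup this device is standard; see \cite{Wei,Lu15,LH}.

\begin{lemma}\label{output}
Let $F$ be admissible and let $X$ be given by \eqref{mild}. For $T<\infty$, the processes $F(\alpha)I_\beta(\alpha)X$ converge in $L^2_\FF(s,T;\mathbb H)$ as $\beta\to\infty$. The limit, denoted by $FX$, satisfies
\begin{align}
\|FX\|_{s,T}&\le K_{T-s}\big(\|x\|+\|f\|_{s,T}+\|g\|_{s,T}\big),\label{loc}\\
\|FX\|_{s,\infty}&\le K\big(\|x\|+\|f\|_{s,\infty}+\|g\|_{s,\infty}+\|X\|_{s,\infty}\big).\label{glob}
\end{align}
\end{lemma}

\begin{proof}
Freeze the path of $\alpha$. For $h\in H$, let $\psi_\beta(a,h)$ be the function $t\mapsto F(\alpha(t))I_\beta(\alpha(t))\Phi(t,a)h$ on $[a,T]$. On an interval $[t_0,t_1)$ where $\alpha=\iota$, it equals
\[
F(\iota)e^{(t-t_0)A(\iota)}I_\beta(\iota)\Phi(t_0,a)h.
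\]
Since $I_\beta\to I$ strongly, admissibility shows that $\psi_\beta(a,h)$ has a limit $\psi(a,h)$ in $L^2(a,T;\mathbb H)$. It also gives $|\psi_\beta(a,h)|^2_{L^2}\le K^{1+n(a,T)}|h|^2$, with $K$ depending on $T-s$ but not on $\beta$. The Cauchy--Schwarz inequality, the It\^o isometry and Fubini's theorem yield
\begin{equation}\label{psi}
\|FI_\beta X\|^2_{s,T}\le3\,\E\Big\{|\psi_\beta(s,x)|_{L^2}^2+\int_s^T\Big[(T-s)|\psi_\beta(a,f(a))|_{L^2}^2+|\psi_\beta(a,g(a))|_{L^2}^2\Big]da\Big\}.
\end{equation}
The same inequality holds for $F(I_\beta-I_{\beta'})X$ with $\psi_\beta-\psi_{\beta'}$. As $\E[K^{n(a,T)}|\cF_a]$ is bounded, dominated convergence proves the convergence and \eqref{loc}. For \eqref{glob}, apply \eqref{loc} to the right-hand side of
\[
\|FX\|^2_{s,\infty}\le\|FX\|^2_{s,s+1}+\int_s^\infty\|FX\|^2_{a,a+1}\,da.\qedhere
\]
\end{proof}

Clearly $\Pi_2(FX)=F(\Pi_2X)$, and $FX$ has its usual meaning when $F$ is bounded. A \emph{solution} of \eqref{state} is a process $X$ such that each $X_k$ is an $A_k$-trajectory on bounded intervals, with the data displayed in \eqref{state}. Other equations are understood in the same way.

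A control determines at most one solution, by a Wiener chaos argument as in \cite{LR}. Indeed, $X_2$ is explicit, and the difference $Z$ of two first components is the trajectory with data $(0,0,C_1G_1Z)$. Freeze $\alpha$. The chaos of order zero of $Z$ vanishes. If the chaos of order $j$ of $Z$ vanishes, then so does that of $G_1Z$, and hence so does the chaos of order $j+1$ of $Z$. Thus $Z=0$.

\subsection{Quadratic functionals of trajectories}

\begin{lemma}\label{ito}
Let $F$ be admissible, let $N:\cM\to\Sym(H)$, and let $\kappa_\iota$ be continuous quadratic forms on $\mathbb H$ with
\begin{equation}\label{kappa}
2\ip{N(\iota)A(\iota)h}{h}\le\kappa_\iota(F(\iota)h),\qquad h\in\Dom A(\iota),\quad\iota\in\cM.
\end{equation}
Then, for $T<\infty$, the trajectory \eqref{mild} satisfies
\[
\E\ip{NX}{X}\Big|_s^T\le\E\int_s^T\big[\kappa_{\alpha(t)}(FX)+\ip{\Lambda[N]X}{X}+2\ip{NX}{f}+\ip{Ng}{g}\big]dt.
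\]
Equality holds if \eqref{kappa} is an identity.
\end{lemma}

\begin{proof}
The processes $\phi_\jmath(t)=\Pi_2\ip{N(\jmath)I_\beta(\jmath)X(t)}{I_\beta(\jmath)X(t)}$ are continuous, $\FF^\alpha$-adapted and integrable on $[s,T]\times\Omega$. Freeze $\alpha$. On an interval where $\alpha=\iota$, the process $I_\beta(\iota)X$ is a mild solution with data in $\Dom A(\iota)$, and hence a strong solution. There, It\^o's formula gives
\[
\phi_\iota'\le\Pi_2\big[\kappa_\iota(FI_\beta X)+2\ip{NI_\beta X}{I_\beta f}+\ip{NI_\beta g}{I_\beta g}\big].
\]
By the compensation formula, the jumps of $\phi_{\alpha(t)}(t)$ on $(s,T]$ have expected sum $\E\int_s^T\sum_\jmath\lambda_{\alpha(t)\jmath}\phi_\jmath(t)\,dt$. Add the two contributions and let $\beta\to\infty$, using Lemma \ref{output}. For the last claim, apply the result also to $-N$ and $-\kappa$.
\end{proof}

For $h\in\Dom A(\iota)$ and $f_0,g_0\in H$, put
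\[
\cA[N](\iota;h,f_0,g_0)=2\ip{N(\iota)(A(\iota)h+f_0)}{h}+\ip{N(\iota)g_0}{g_0}+\ip{\Lambda[N](\iota)h}{h}.
\]
Let $\tau$ be the first jump time of $\alpha$. For an adapted process $\varphi$ under $\PP_\iota$, write
\[
\wh\varphi(t)=\E_\iota[\varphi(t)\,|\,\tau>t].
\]
Conditioning on $\{\tau>t'\}$ with $t'\ge t$ gives the same value. By Jensen's inequality,
\begin{equation}\label{jensen}
e^{-\bar\lambda t}|\wh\varphi(t)|^2\le\E_\iota|\varphi(t)|^2.
\end{equation}

\begin{lemma}\label{short}
Work under $\PP_\iota$ with $s=0$, and let $t\downarrow0$. Let $X$ be the trajectory with data $(h,f,g)$, where $h\in\Dom A(\iota)$. Let $f_0,g_0\in H$.

{\rm(1)} Suppose $\int_0^t(|\wh f-f_0|+|\wh g-g_0|)\,da=o(t)$. Then, for $N:\cM\to\Sym(H)$ with $N\ge0$,
\[
\E_\iota\ip{N(\alpha(t))X(t)}{X(t)}\ge\ip{N(\iota)h}{h}+t\,\cA[N](\iota;h,f_0,g_0)+o(t).
\]
If also $\|g-g_0\|^2_{0,t}=o(t)$, this holds with equality and for $N$ of any sign.

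{\rm(2)} If $f\equiv f_0$, $g\equiv g_0$ and $F$ is admissible, then $\|FX-F(\iota)h\|^2_{0,t}=o(t)$.
\end{lemma}

\begin{proof}
Write $n=n(0,t)$. We use repeatedly that $\E_\iota[K^n;n\ge j]=O(t^j)$.

(1) Put $\xi=h+g_0W(t)$ and $Z=X(t)-\xi=Z^1+Z^2+Z^3$, where
\[
Z^1=\Phi(t,0)h-h,\qquad Z^2=\int_0^t\Phi(t,a)f(a)\,da,\qquad Z^3=\int_0^t[\Phi(t,a)g(a)-g_0]\,dW(a).
\]
On $\{n=0\}$ we have $Z^1=O(t)$. On $\{n=1\}$ we have $Z^1=o(1)$ uniformly, by strong continuity. The event $\{n\ge2\}$ contributes $O(t^2)$ to $\|Z^1\|^2$. Hence $\|Z^1\|=o(\sqrt t)$. By \eqref{Phi}, $\|Z^2\|=o(\sqrt t)$ and $\|Z^3\|=o(1)$.

Consider $\E_\iota\ip{N(\alpha(t))Z}{\xi}$. Pairing $Z^1+Z^2$ with $g_0W(t)$ or with $h\one_{\{\tau\le t\}}$ gives $o(t)$. Pairing $Z^3$ with $h$ gives zero, since $\Pi_2Z^3=0$. Pairing $Z^3$ with $g_0W(t)\one_{\{\tau\le t\}}$, whose norm is $O(t)$, gives $o(t)$. With all operators evaluated at $\iota$, the remaining terms are
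\[
e^{-\lambda_\iota t}\Big\{\Big\langle e^{tA}h-h+\int_0^te^{(t-a)A}\wh f(a)\,da,\,Nh\Big\rangle+\int_0^t\ip{e^{(t-a)A}\wh g(a)-g_0}{Ng_0}\,da\Big\}.
\]
This equals $t\ip{N(Ah+f_0)}{h}+o(t)$. By independence,
\[
\E_\iota\ip{N(\alpha(t))\xi}{\xi}=\ip{N(\iota)h}{h}+t\ip{\Lambda[N](\iota)h}{h}+t\ip{N(\iota)g_0}{g_0}+o(t).
\]
So the asserted expansion is exact up to the term $\E_\iota\ip{N(\alpha(t))Z}{Z}$, which is nonnegative if $N\ge0$. If $\|g-g_0\|_{0,t}^2=o(t)$, then $\|Z^3\|^2=o(t)$, because $\sup_{a\le t}\|\Phi(t,a)g_0-g_0\|\to0$. That term is then $o(t)$.

(2) Extend $e_\jmath(t;h')=\int_0^t|F(\jmath)e^{aA(\jmath)}h'|^2da$ by continuity to all $h'\in H$. Then $e_\jmath(t;h')\to0$ for each $h'$. Splitting according to $n=0$ or $n\ge1$, we get
\[
\sup_{a\le t}\E_\iota|\psi(a,h')|^2_{L^2(a,t)}\le e_\iota(t;h')+O(t)\to0.
\]
By \eqref{psi}, the two integrals in \eqref{mild} therefore have outputs of squared norm $o(t)$.

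It remains to consider $\psi(0,h)-F(\iota)h$. At a time $a<\tau\wedge t$ it equals $F(\iota)(e^{aA(\iota)}h-h)$, which is uniformly $o(1)$. Suppose there is exactly one jump, to $\jmath$. Its squared integral over $[\tau,t]$ is then at most
\[
4e_\jmath(t;h)+K|e^{\tau A(\iota)}h-h|^2+2t|F(\iota)h|^2=o(1),
\]
and this event has probability $O(t)$. The event $\{n\ge2\}$ contributes $O(t^2)$.
\end{proof}

\subsection{Stabilizability}

Let $[A,B,C,D,G]$ be families as in (A1), without the index $k$. For a family $\Theta(\iota)\in\cL(\Dom A(\iota),U)$, put $F_\Theta h=(h,Gh,\Theta h)$. We call $\Theta$ \emph{dissipative} if there is $N:\cM\to\Sym(H)$ with $N\ge0$ and
\begin{equation}\label{lyap}
\cA[N]\big(\iota;h,B\Theta h,(CG+D\Theta)h\big)+|F_\Theta h|^2\le0,\qquad h\in\Dom A(\iota),\quad\iota\in\cM.
\end{equation}
We do not require $N$ to be invertible.

\begin{lemma}\label{closed}
A dissipative $\Theta$ is admissible and satisfies $|\Theta h|^2\le K|h|(|h|+|Ah|)$. For $s<T\le\infty$ and all square-integrable $x,f,g$, the equation
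\begin{equation}\label{cl}
dX=[AX+B\Theta X+f]\,dt+[CGX+D\Theta X+g]\,dW,\qquad X(s)=x,
\end{equation}
has a unique solution up to time $T$. With $K$ independent of $s$ and $T$,
\begin{equation}\label{clest}
\|F_\Theta X\|_{s,T}\le K\big(\|x\|+\|f\|_{s,T}+\|g\|_{s,T}\big).
\end{equation}
\end{lemma}

\begin{proof}
From \eqref{lyap} and $N\ge0$ we get $2\ip{NAh}{h}+\frac12|\Theta h|^2\le K|h|^2$. This gives the pointwise bound. Integrating it along $e^{tA(\iota)}h$ gives admissibility.

Fix $\mu>\max_\iota\|N(\iota)\|\,\|B(\iota)\|^2$. For $\theta\in[0,1]$, consider
\begin{equation}\label{homotopy}
dX=[AX+\theta B\Theta X-(1-\theta)\mu X+f]\,dt+[\theta(CGX+D\Theta X)+g]\,dW,\qquad X(s)=x.
\end{equation}
Since $N\ge0$,
\[
-2\ip{N(B\Theta h+\mu h)}{h}\le\frac1{2\mu}\ip{NB\Theta h}{B\Theta h}\le\frac12|\Theta h|^2.
\]
Together with \eqref{lyap}, this gives
\[
\cA[N]\big(\iota;h,\theta B\Theta h-(1-\theta)\mu h,\theta(CG+D\Theta)h\big)\le-\tfrac12|F_\Theta h|^2.
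\]
This has the form \eqref{kappa} with $F=F_\Theta$. By Lemma \ref{ito}, every solution of \eqref{homotopy} on a bounded interval satisfies
\[
0\le K\|x\|^2+\E\int_s^T\Big[-\tfrac12|F_\Theta X|^2+K|F_\Theta X|(|f|+|g|)+K|g|^2\Big]dt.
\]
So \eqref{clest} holds uniformly in $\theta$, $s$ and $T$. In particular, solutions are unique.

For existence we may take $T=\infty$. For $\theta=0$, the $(A-\mu)$-trajectory with data $(x,f,g)$ is a solution, by the stochastic Fubini theorem. Suppose \eqref{homotopy} is solvable for all data at $\theta_0$. Given $(X',Y',u')\in L^2_\FF(s,\infty;H\times V\times U)$, solve it at $\theta_0$ with the forcing terms
\[
f+(\theta-\theta_0)(Bu'+\mu X'),\qquad g+(\theta-\theta_0)(CY'+Du').
\]
By \eqref{clest}, the map $(X',Y',u')\mapsto F_\Theta X$ is a contraction when $|\theta-\theta_0|$ is below a constant independent of $\theta_0$. Its fixed point solves \eqref{homotopy} at $\theta$. Finitely many steps reach $\theta=1$.
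\end{proof}

\begin{definition}
Let $\Theta_k$ be $U$-valued and admissible for $A_k$. The pair $\Theta=(\Theta_1,\Theta_2)$ is a \emph{stabilizer} if there is a constant $K$ with the following property. For all $s<T\le\infty$ and all square-integrable $x,b,\sigma$, system \eqref{state} with $u_k=\Theta_kX_k$ has a unique solution up to time $T$, and
\[
\sum_{k=1}^2\|(X_k,G_kX_k,u_k)\|_{s,T}\le K\big(\|x\|+\|b\|_{s,T}+\|\sigma\|_{s,T}\big).
\]
The pair is \emph{dissipative} if $\Theta_1$ is dissipative for $[A_1,B_1,C_1,D_1,G_1]$ and $\Theta_2$ is dissipative for $[A_2,B_2,0,0,G_2]$.
\end{definition}

\begin{proposition}\label{dis}
Every dissipative pair is a stabilizer.
\end{proposition}

\begin{proof}
Lemma \ref{closed} with $W$ deleted gives $X_2$. The same lemma with $f=b_1$ and $g=C_2G_2X_2+D_2u_2+\sigma$ then gives $X_1$, uniqueness and the estimate. It remains to check that $\Pi_2X_1=0$. This process solves \eqref{cl} for $[A_1,B_1,0,0,G_1]$ with zero data. As $N\ge0$, the gain $\Theta_1$ is dissipative for that system too, so $\Pi_2X_1=0$.
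\end{proof}

A \emph{closed-loop strategy} $(\Theta,v)$ consists of a stabilizer and a process $v\in L^2_\FF(0,\infty;U)$. Its \emph{outcome} at $(s,x)$ is the control given by $u_k=\Theta_kX_k+v_k$. Absorbing $v$ into $b$ and $\sigma$, we see that the outcome is well defined and is allowed in Problem (MF-LQ)$^\infty$. Conversely, once a stabilizer is fixed, every allowed control is an outcome, because $u_k-\Theta_kX_k$ is square integrable by \eqref{glob}.

\begin{definition}
Problem (MF-LQ)$^\infty$ is \emph{open-loop solvable} if it has an optimal control at every initial pair $(s,x)$. A closed-loop strategy is \emph{optimal} if its outcome is optimal at every $(s,x)$. The problem is \emph{closed-loop solvable} if such a strategy exists.
\end{definition}

The events $\{\alpha(s)=\iota\}$ belong to $\cF^\alpha_s$ and have positive probability. So the problem at $(s,x)$ splits into the problems at the initial triples $(s,\iota,x)$ of \cite{MWWY}.

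\section{Optimal Feedback}\label{sec:feed}

In this section there are no mean-field or nonhomogeneous terms. Fix $[A,B,C,D,G]$ and continuous quadratic forms $\ell(\iota;\cdot,\cdot)$ on $V\times U$. Let $\mathbb L_\iota$ be the space $L^2_\FF(0,\infty;H\times V\times U)$ under $\PP_\iota$. For $h\in H$, let $\sZ_\iota(h)$ consist of those $z=(X,Y,u)\in\mathbb L_\iota$ for which $X$ is the trajectory with data $(h,Bu,CY+Du)$ and $Y=GX$. Put
\[
J_\iota(z)=\E_\iota\int_0^\infty\ell(\alpha(t);Y(t),u(t))\,dt,
\]
and let $J_\iota(z,z')$ be the associated symmetric bilinear form.

We use the Markov property in the following form. On $\{\alpha(t)=\jmath\}$, the future $(\alpha(t+\cdot),W(t+\cdot)-W(t))$ is independent of $\cF_t$ and has law $\PP_\jmath$. By Fubini's theorem, a process $z\in L^2_\FF(t,\infty;H\times V\times U)$ is thus identified isometrically with an $\cF_t$-measurable random element of $\mathbb L_{\alpha(t)}$. We call this element the \emph{section} of $z$ at $t$. Forming trajectories and outputs commutes with taking sections. This is clear for data whose sections take finitely many values, and it extends to all data by \eqref{Phi} and \eqref{loc}.

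\begin{theorem}\label{core}
Suppose that $J_\iota$ attains its minimum on $\sZ_\iota(h)$ for every $\iota\in\cM$ and $h\in H$. Then there are $P:\cM\to\Sym(H)$ and a dissipative $\Theta$ such that $\cR\ge0$ and
\begin{equation}\label{square0}
\cA[P](\iota;h,Bw,CGh+Dw)+\ell(\iota;Gh,w)=\ip{\cR(w-\Theta h)}{w-\Theta h}
\end{equation}
for all $\iota\in\cM$, $h\in\Dom A(\iota)$ and $w\in U$. Here $\cR(\iota)\in\Sym(U)$ is defined by $\ip{\cR w}{w}=\ell(\iota;0,w)+\ip{PDw}{Dw}$. The feedback $u=\Theta X$ generates the minimizer of least norm. The same holds when $W$ is deleted.
\end{theorem}

\begin{proof}
\emph{Step 1. A linear selection.} By Lemma \ref{output}, $\{(h,z):z\in\sZ_\iota(h)\}$ is a closed subspace of $H\times\mathbb L_\iota$. Since minimizers exist, $J_\iota\ge0$ on $\sZ_\iota(0)$. Hence $z\in\sZ_\iota(h)$ is a minimizer if and only if $J_\iota(z,z')=0$ for all $z'\in\sZ_\iota(0)$. The minimizer $z^{\iota,h}$ of least norm is the unique one orthogonal to all minimizers in $\sZ_\iota(0)$. These conditions are linear and closed, so $h\mapsto z^{\iota,h}$ is linear and bounded by the closed graph theorem. Define $P(\iota),N(\iota)\in\Sym(H)$ by
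\[
\ip{P(\iota)h}{h}=J_\iota(z^{\iota,h}),\qquad\ip{N(\iota)h}{h}=\|z^{\iota,h}\|_{\mathbb L_\iota}^2.
\]

\emph{Step 2. Time consistency.} Let $z\in\sZ_\iota(h)$ and $t>0$. Let $\tilde z\in\sZ_\iota(h)$ agree with $z$ before $t$ and have the section $z^{\alpha(t),X(t)}$ at $t$. Then
\begin{equation}\label{dpp}
\ip{P(\iota)h}{h}\le J_\iota(\tilde z)=\E_\iota\Big[\int_0^t\ell(\alpha;Y,u)\,da+\ip{P(\alpha(t))X(t)}{X(t)}\Big]\le J_\iota(z).
\end{equation}
The last inequality holds because the section of $z$ lies in $\sZ_{\alpha(t)}(X(t))$.

For $z=z^{\iota,h}$ there is equality throughout. So $\tilde z$ is a minimizer, and the section of $z$ is almost surely a minimizer. The latter gives $\|\tilde z\|\le\|z\|$, whence $\tilde z=z$. Thus
\begin{equation}\label{flow}
\text{the section of $z^{\iota,h}$ at $t$ is }z^{\alpha(t),X(t)}.
\end{equation}
In particular,
\begin{equation}\label{energy}
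\ip{N(\iota)h}{h}=\E_\iota\Big[\int_0^t|z^{\iota,h}|^2da+\ip{N(\alpha(t))X(t)}{X(t)}\Big].
\end{equation}

\emph{Step 3. The gain.} Fix $\iota$, evaluate all operators at $\iota$, and write $z^{\iota,h}=z^h=(X^h,Y^h,u^h)$. Put $\TT(t)h=\wh X^h(t)$. By \eqref{mild} and \eqref{jensen},
\begin{equation}\label{mean}
\TT(t)h=e^{tA}h+\int_0^te^{(t-a)A}B\wh u^h(a)\,da,\qquad\int_0^\infty e^{-\bar\lambda t}|\wh z^h(t)|^2dt\le K|h|^2.
\end{equation}
Since $h\mapsto\wh z^h$ is linear and continuous, \eqref{flow} gives
\begin{equation}\label{shift}
\wh z^h(t+\cdot)=\E_\iota\big[\wh z^{\,X^h(t)}(\cdot)\,\big|\,\tau>t\big]=\wh z^{\,\TT(t)h}(\cdot).
\end{equation}
Hence $\TT$ is a $C_0$-semigroup. Denote its generator by $\wh A$.

For large $\beta$, put $\Gamma_\beta h=\int_0^\infty e^{-\beta t}\wh u^h(t)\,dt$. By \eqref{mean}, $\|\Gamma_\beta\|\le K(2\beta-\bar\lambda)^{-1/2}$ and
\begin{equation}\label{res}
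(\beta-\wh A)^{-1}=(\beta-A)^{-1}(I+B\Gamma_\beta).
\end{equation}
The last factor is invertible for large $\beta$. So $\Dom\wh A=\Dom A$, and the two graph norms are equivalent.

Let $h=(\beta-\wh A)^{-1}h'=\int_0^\infty e^{-\beta a}\TT(a)h'\,da$. By \eqref{shift},
\[
\wh u^h(t)=\int_0^\infty e^{-\beta a}\,\wh u^{h'}(t+a)\,da=\Gamma_\beta\TT(t)h',
\]
so $\wh u^h$ has a continuous version. Define
\[
\Theta(\iota)h=\wh u^h(0)=\Gamma_\beta(\beta-\wh A)h,\qquad h\in\Dom A.
\]
This operator belongs to $\cL(\Dom A,U)$ and does not depend on $\beta$. By \eqref{res},
\begin{equation}\label{yos}
\Theta I_\beta=\beta\Gamma_\beta(I+B\Gamma_\beta)^{-1}=(I+\Gamma_\beta B)^{-1}\beta\Gamma_\beta.
\end{equation}
For $h\in\Dom A$, the orbit $\TT(\cdot)h$ is continuous in $\Dom A$. Hence $\wh Y^h=\lim_\beta GI_\beta\TT(\cdot)h=G\TT(\cdot)h$, and
\begin{equation}\label{limit}
\wh z^h(t)=F_\Theta\TT(t)h\longrightarrow F_\Theta h\qquad(t\downarrow0).
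\end{equation}

\emph{Step 4. Dissipativity.} Let $h\in\Dom A(\iota)$. By \eqref{jensen} and \eqref{limit}, the integral in \eqref{energy} has expectation at least $t|F_\Theta h|^2+o(t)$. By \eqref{limit} again, Lemma \ref{short}(1) applies to $X^h$ with $f_0=B\Theta h$ and $g_0=(CG+D\Theta)h$. Insert both bounds in \eqref{energy}, divide by $t$, and let $t\downarrow0$. This gives \eqref{lyap}. Lemma \ref{closed} is now available.

\emph{Step 5. The feedback law.} Let $(X,Y,u)=z^{\iota,h}$ with $h\in H$. For $a>0$, put
\[
u^{(a)}(t)=e^{\lambda_{\alpha(t)}a}\,\E_\iota\big[\one_{\{n(t,t+a)=0\}}\,u(t+a)\,\big|\,\cF_t\big].
\]
Then $\|u^{(a)}\|_{0,\infty}\le e^{\bar\lambda a}\|u\|_{0,\infty}$. Moreover $u^{(a)}\to u$ in $L^2$ as $a\downarrow0$, because translation is continuous in $L^2$ and $\|\one_{\{n(\cdot,\cdot+a)>0\}}u\|^2_{0,\infty}\le\bar\lambda a\|u\|_{0,\infty}^2$. By \eqref{flow},
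\[
\beta\Gamma_\beta(\alpha)X=\int_0^\infty\beta e^{-\beta a}u^{(a)}\,da\longrightarrow u\quad\text{in }L^2\qquad(\beta\to\infty).
\]
Since $\|\Gamma_\beta\|\to0$, \eqref{yos} yields $\Theta X=u$.

\emph{Step 6. The Riccati identity.} Fix $\iota$, $h\in\Dom A(\iota)$ and $w\in U$. With operators evaluated at $\iota$, put
\[
v=w-\Theta h,\qquad\zeta=(h,Gh,w),\qquad f_0=Bw,\qquad g_0=CGh+Dw.
\]
By Lemma \ref{closed}, the law $u=\Theta X+v\one_{[0,1]}$ defines an element $z\in\sZ_\iota(h)$. Let $X^0$ be the trajectory with data $(h,f_0,g_0)$ on $[0,1]$, and put
\[
z^0=(X^0,Y^0,u^0)=(X^0,GX^0,\Theta X^0+v).
\]
Lemma \ref{short}(2) gives $\|z^0-\zeta\|^2_{0,t}=o(t)$. The difference $X-X^0$ solves \eqref{cl} with zero initial value and forcing terms
\[
B(\alpha)u^0-f_0,\qquad C(\alpha)Y^0+D(\alpha)u^0-g_0.
\]
Their squared norms on $[0,t]$ are $o(t)$, since $\PP_\iota(\alpha(a)\ne\iota)=O(a)$. So \eqref{clest} gives $\|z-\zeta\|^2_{0,t}=o(t)$.

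We may therefore use the equality case of Lemma \ref{short}(1) in \eqref{dpp}. Dividing by $t$ and letting $t\downarrow0$ shows that the left-hand side of \eqref{square0} is nonnegative. If $w=\Theta h$, then $z=z^{\iota,h}$ by Step 5 and uniqueness for \eqref{cl}. In that case \eqref{dpp} is an equality, and the left-hand side of \eqref{square0} vanishes. It is thus a nonnegative quadratic polynomial in $w$ with quadratic part $\cR$ and with a zero at $\Theta h$. This proves $\cR\ge0$ and \eqref{square0}.

No step uses the presence of $W$, so the last assertion follows as well.
\end{proof}

\section{Solvability}\label{sec:sol}

We return to Problem (MF-LQ)$^\infty$. For $P_1,P_2:\cM\to\Sym(H)$ and $h\in\Dom A_k$, put
\begin{align*}
\cR_k&=R_k+D_k^*P_1D_k,\qquad\qquad\cS_k=B_k^*P_k+(D_k^*P_1C_k+S_k)G_k,\\
\cQ_k(h)&=2\ip{P_kA_kh}{h}+\ip{\Lambda[P_k]h}{h}+\ip{(C_k^*P_1C_k+Q_k)G_kh}{G_kh}.
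\end{align*}
Let $\cR_k^\dagger:\Ran\cR_k\to(\ker\cR_k)^\perp$ be the generalized inverse, which may be unbounded. The AREs require that, for $k=1,2$, in every regime and for all $h\in\Dom A_k$,
\begin{equation}\label{are}
\cR_k\ge0,\qquad\cS_kh\in\Ran\cR_k,\qquad\cQ_k(h)=\ip{\cR_k^\dagger\cS_kh}{\cS_kh}.
\end{equation}
A solution is \emph{stabilizing} if some stabilizer $\Theta$ satisfies
\begin{equation}\label{gain}
\cR_k\Theta_k+\cS_k=0\quad\text{on }\Dom A_k,\qquad k=1,2.
\end{equation}

Given such $P$ and $\Theta$, put
\[
L_s(X,u)=\sum_{k=1}^2\E\int_s^\infty\big[\ip{P_kb_k}{X_k}+\ip{C_k^*P_1\sigma_k+q_k}{G_kX_k}+\ip{D_k^*P_1\sigma_k+r_k}{u_k}\big]dt.
\]
For $f,g\in L^2_\FF(0,\infty;H)$, let $(X^{f,g},u^{f,g})$ solve \eqref{state} with $s=0$, $x=0$, $u_k=\Theta_kX_k$, and $(f,g)$ in place of $(b,\sigma)$. Since $\Theta$ is a stabilizer, the Riesz theorem gives unique $\pi,\eta\in L^2_\FF(0,\infty;H)$ with
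\begin{equation}\label{adj}
\E\int_0^\infty\big[\ip{\pi}{f}+\ip{\eta}{g}\big]dt=L_0(X^{f,g},u^{f,g})\qquad\text{for all }f,g.
\end{equation}
Set
\[
\rho_k=B_k^*\pi_k+D_k^*(\eta_k+P_1\sigma_k)+r_k.
\]
In the terminology of L\"u--Zhang \cite{LZ}, $(\pi,\eta)$ is the transposition solution of the backward equations
\begin{equation}\label{bsde}
\begin{aligned}
d\pi_k={}&-\big[A_k^*\pi_k+P_kb_k+G_k^*\big(C_k^*(\eta_k+P_1\sigma_k)+q_k\big)+\Theta_k^*\rho_k\big]dt\\
&+\one_{\{k=1\}}\,\eta\,dW+dM_k,
\end{aligned}
\end{equation}
where $M_k$ stands for a martingale driven by the jumps of $\alpha$. Our proofs use only \eqref{adj}. We can now state the main result.

\begin{theorem}\label{main}
Under {\rm(A1)}, the following are equivalent.

{\rm(i)} Problem {\rm(MF-LQ)$^\infty$} is open-loop solvable.

{\rm(ii)} Problem {\rm(MF-LQ)$^\infty$} is closed-loop solvable.

{\rm(iii)} The AREs \eqref{are} have a stabilizing solution and, for some stabilizer satisfying \eqref{gain}, there is $v\in L^2_\FF(0,\infty;U)$ with
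\begin{equation}\label{range}
\cR_kv_k+\rho_k=0,\qquad k=1,2.
\end{equation}

\noindent When they hold, we also have the following.

{\rm(a)} The stabilizing solution is unique, and \eqref{range} is solvable for every stabilizer satisfying \eqref{gain}.

{\rm(b)} A closed-loop strategy $(\Theta,v)$ is optimal if and only if it satisfies \eqref{gain} and \eqref{range}.

{\rm(c)} Some optimal strategy has a dissipative pair of gains. These gains satisfy
\begin{equation}\label{half}
|\Theta_k(\iota)h|\le K\big(|h|+|h|^{1/2}|A_k(\iota)h|^{1/2}\big),\qquad h\in\Dom A_k(\iota).
\end{equation}
\end{theorem}

\begin{proof}
We call the problem with $b,\sigma,q,r=0$ \emph{homogeneous} and denote its cost by $J^0$. Write $Y_k=G_kX_k$, and put $\epsilon^1=\operatorname{sign}W(1)$ and $\epsilon^2=1$ (these are superscripts).

\smallskip
\emph{Completion of squares.} Define continuous quadratic forms on $H\times V\times U$ by
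\[
\gamma_k(h,y,w)=2\ip{P_kB_kw}{h}+\ip{\Lambda[P_k]h}{h}+\ip{P_1(C_ky+D_kw)}{C_ky+D_kw}+\ell_k(y,w).
\]
For each $k$, conditions \eqref{are} and \eqref{gain} together say that $\cR_k\ge0$ and
\begin{equation}\label{square}
2\ip{P_kA_kh}{h}+\gamma_k(h,G_kh,w)=\ip{\cR_k(w-\Theta_kh)}{w-\Theta_kh},\qquad h\in\Dom A_k,\ w\in U.
\end{equation}
Assume this for a stabilizer $\Theta$, and let $u=u^v$ be the outcome of $(\Theta,v)$ at $(s,x)$.

Taking $w=\Theta_kh$ in \eqref{square}, we see that Lemma \ref{ito} applies with equality to $X_k$, with $N=P_k$, $F=(I,G_k,\Theta_k)$ and $\kappa=-\gamma_k$. Next, subtract from \eqref{square} its value at $w=\Theta_kh$, insert $h=I_\beta X_k$ and $w=u_k$, and let $\beta\to\infty$. This gives
\[
\gamma_k(X_k,Y_k,u_k)-\gamma_k(X_k,Y_k,\Theta_kX_k)=\ip{\cR_kv_k}{v_k}.
\]
The diffusion coefficient $g$ of $X_1$ has the components $g_k=C_kY_k+D_ku_k+\sigma_k$, and $\E\ip{P_1g}{g}=\sum_k\E\ip{P_1g_k}{g_k}$. Letting $T\to\infty$ along a sequence with $\|X(T)\|\to0$, we obtain
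\begin{equation}\label{J1}
J(s,x;u)=\sum_{k=1}^2\E\Big[\ip{P_kx_k}{x_k}+\int_s^\infty\big(\ip{\cR_kv_k}{v_k}+\ip{P_1\sigma_k}{\sigma_k}\big)dt\Big]+2L_s(X,u).
\end{equation}
We may suppose $v=0$ before $s$. Take the difference of the state-control pairs for $v$ and for $0$, and extend it by zero to $[0,s)$. It equals $(X^{f,g},u^{f,g}+v)$ with $f=\sum_kB_kv_k$ and $g=\sum_kD_kv_k$. So \eqref{adj} gives
\begin{equation}\label{J2}
J(s,x;u^v)=J(s,x;u^0)+\sum_{k=1}^2\E\int_s^\infty\ip{\cR_kv_k+2\rho_k}{v_k}\,dt.
\end{equation}
Every allowed control is an outcome, $\cR_k\ge0$, and $\cR_kv_k+\rho_k$ lies in the range of $\Pi_k$. Consequently,
\begin{equation}\label{crit}
\text{$u^v$ is optimal at $(s,x)$ if and only if \eqref{range} holds on $[s,\infty)$.}
\end{equation}

\smallskip
(iii)$\Rightarrow$(ii) follows from \eqref{crit}, and (ii)$\Rightarrow$(i) holds by definition.

\smallskip
(i)$\Rightarrow$(iii): A control is optimal exactly when two conditions hold. First, $J^0\ge0$ on the allowed homogeneous pairs starting from zero. Second, the derivative of $J$ in the directions of these pairs vanishes. Hence the difference of optimal controls at $(s,x)$ and at $(s,0)$ is optimal for the homogeneous problem at $(s,x)$. The homogeneous problem is therefore open-loop solvable. We treat its two components in turn.

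\emph{First component.} Use the notation of Section \ref{sec:feed} for $[A_1,B_1,C_1,D_1,G_1]$ and $\ell_1$. Fix $\iota$ and $h\in H$, and let $(X,u)$ be optimal for the homogeneous problem at $(1,\epsilon^1h)$. Let $z$ be the section of $(X_1,Y_1,u_1)$ at time $1$, and put
\[
z^*=\E[\epsilon^1z\,|\,\alpha(1)=\iota]\in\mathbb L_\iota.
\]
On $\{\alpha(1)=\iota\}$, the section $z$ satisfies the equations defining $\sZ_\iota(\epsilon^1h)$ with one extra diffusion term, namely the section of $C_2Y_2+D_2u_2$. That section depends only on the past of $\alpha$, so it is independent of $\epsilon^1$ and drops out of the expectation. The equations are linear and closed, so $z^*\in\sZ_\iota(h)$.

Let $z'\in\sZ_\iota(0)$. The process with section $\epsilon^1\one_{\{\alpha(1)=\iota\}}z'$ is annihilated by $\Pi_2$. It therefore gives an allowed homogeneous pair at $(1,0)$ whose second component is zero. The two optimality conditions for $(X,u)$, tested on this pair, read
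\[
J_\iota(z')\ge0,\qquad J_\iota(z^*,z')=0.
\]
Thus $z^*$ minimizes $J_\iota$ on $\sZ_\iota(h)$. Theorem \ref{core} provides $P_1$ and a dissipative $\Theta_1$ such that $\cR_1\ge0$ and \eqref{square} holds for $k=1$.

\emph{Second component.} Put $\tilde\ell(y,w)=\ell_2(y,w)+\ip{P_1(C_2y+D_2w)}{C_2y+D_2w}$. Let $u$ be allowed for the homogeneous problem at $(0,h)$, with $h\in H$. By \eqref{glob}, $v_1=u_1-\Theta_1X_1$ is square integrable. The computation leading to \eqref{J1}, made for $k=1$ only, gives
\[
J^0(0,h;u)=\E\int_0^\infty\big[\ip{\cR_1v_1}{v_1}+\tilde\ell(Y_2,u_2)\big]dt.
\]
As in the proof of Proposition \ref{dis}, every square-integrable $\FF^\alpha$-adapted solution $(X_2,Y_2,u_2)$ of the second equation can be completed to an allowed pair with $v_1=0$. Since $\cR_1\ge0$, the second component of an optimal pair minimizes $\E\int_0^\infty\tilde\ell\,dt$ among these solutions. It does so under each $\PP_\iota$, because solutions can be chosen separately on the events $\{\alpha(0)=\iota\}$.

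Apply Theorem \ref{core}, with $W$ deleted, to $[A_2,B_2,0,0,G_2]$ and $\tilde\ell$. It provides $P_2$ and a dissipative $\Theta_2$ such that $\cR_2\ge0$ and \eqref{square} holds for $k=2$. By Proposition \ref{dis}, $(P_1,P_2)$ is a stabilizing solution. Finally, (i) and \eqref{crit} with $s=0$ show that \eqref{range} is solvable, for every stabilizer satisfying \eqref{gain}. This proves (iii) and the second half of (a). Together with Lemma \ref{closed}, it also proves (c).

\smallskip
\emph{Uniqueness in} (a). By \eqref{J1}, the homogeneous value at $(1,\epsilon^k\one_{\{\alpha(1)=\iota\}}h)$ equals $\PP(\alpha(1)=\iota)\ip{P_k(\iota)h}{h}$ for any stabilizing solution. This determines $P_k(\iota)$.

\smallskip
\emph{Proof of} (b). In view of \eqref{crit}, it suffices to show that an optimal strategy $(\Theta',v')$ satisfies \eqref{gain}. With $\Theta$ as constructed above, put $F=\cR_k(\Theta_k'-\Theta_k)$. This family is admissible for $A_k$. Fix $\iota$ and $h\in\Dom A_k(\iota)$.

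The difference of the outcomes of $(\Theta',v')$ at $(1,\epsilon^kh)$ and at $(1,0)$ is optimal for the homogeneous problem, and it satisfies $u_k=\Theta_k'X_k$. So $FX_k=0$ by \eqref{crit}. For $t\le1$, put
\[
m(t)=\E\big[\epsilon^kX_k(1+t)\,\big|\,\alpha=\iota\text{ on }[1,2]\big]=e^{tA_k(\iota)}h+\int_0^te^{(t-a)A_k(\iota)}\phi(a)\,da,
\]
where $\phi\in L^2(0,1;H)$ is the corresponding mean of $\epsilon^kB_ku_k$. Then $F(\iota)I_\beta(\iota)m\to0$ in $L^2(0,1;U)$. Admissibility and Minkowski's inequality give
\[
\Big(\int_0^t|F(\iota)e^{aA_k(\iota)}h|^2da\Big)^{1/2}\le K\int_0^t|\phi(a)|\,da=o(\sqrt t).
\]
The integrand on the left is continuous, so $F(\iota)h=0$. Hence $\Theta'$ satisfies \eqref{gain}.
\end{proof}

\begin{remark}
Let $H=V=\mathbb R^n$, $U=\mathbb R^m$ and $G_k=I$. By \cite[Proposition 2.2]{MWWY}, an $L^2$-stabilizer in the sense of that paper satisfies strict Lyapunov inequalities with positive definite matrices. After scaling, these give \eqref{lyap}. So the two notions of stabilizer agree, by Proposition \ref{dis}. By It\^o's formula, a square-integrable adapted solution of \eqref{bsde} satisfies \eqref{adj}. Since $\cR_k^\dagger$ is bounded, \eqref{range} is solvable exactly when $\rho_k\in\Ran\cR_k$ almost everywhere. Thus Theorem \ref{main} contains \cite[Theorem 4.1]{MWWY}. (The drift of the second backward equation is printed there with $\pi_1^*$, which we read as $\pi_2^*$.) The stabilizability assumed in that theorem is here a consequence of (i).
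\end{remark}

\section{Bounded Gains}\label{sec:bdd}

Throughout this section $V=H$ and $G_k=I$, so the generators are the only unbounded coefficients. Each $\cS_k(\iota)$ is then a bounded operator on all of $H$.

\begin{theorem}\label{bounded}
{\rm(1)} Let {\rm(A1)} hold and let the problem be open-loop solvable. It has an optimal strategy with all $\Theta_k(\iota)\in\cL(H,U)$ if and only if the stabilizing solution satisfies
\begin{equation}\label{incl}
\cS_k(\iota)H\subset\Ran\cR_k(\iota),\qquad k=1,2,\quad\iota\in\cM.
\end{equation}

{\rm(2)} Fix $H$, $U$, the chain and the generators $A_k(\iota)$. The following are equivalent.

\quad{\rm(i)} For every choice of the remaining data in {\rm(A1)}, open-loop solvability implies the existence of an optimal strategy with bounded gains.

\quad{\rm(ii)} Either $\dim U<\infty$, or all the $A_k(\iota)$ are bounded.

\noindent If {\rm(ii)} fails, then {\rm(i)} fails for a homogeneous problem with a nonnegative running cost, unique optimal controls and a bounded stabilizer.
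\end{theorem}

The counterexamples rest on the following lemma. Its proof uses almost orthogonality in the manner of Cotlar and Stein.

\begin{lemma}\label{small}
Let $A$ be an unbounded generator of a $C_0$-semigroup on $H$. For $e\in H$, define $O_e:H\to L^2(0,1)$ by $(O_eh)(t)=\ip{e^{tA}h}{e}$. Then $\inf_{|e|=1}\|O_e\|=0$.
\end{lemma}

\begin{proof}
Since $A^*$ is unbounded, there are $d_i\in\Dom A^*$ with $d_i\to0$ such that $y_i=A^*d_i$ has norm one. Testing against $\Dom A$ shows that $y_i\to0$ weakly. Put $O_i=O_{y_i}$. These operators are Hilbert--Schmidt, and $\|O_i\|\le M:=\sup_{t\le1}\|e^{tA}\|$.

By dominated convergence, $O_i\to0$ strongly. For $\phi\in C^1_c(0,1)$,
\[
O_i^*\phi=\int_0^1\phi(t)e^{tA^*}A^*d_i\,dt=-\int_0^1\phi'(t)e^{tA^*}d_i\,dt\to0,
\]
so $O_i^*\to0$ strongly as well. As $O_j$ is compact, $\|O_i^*O_j\|$ and $\|O_iO_j^*\|$ tend to zero as $i\to\infty$, for each fixed $j$.

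Given $p\ge2$, we can therefore choose $p$ indices such that $\|O_i^*O_j\|$, $\|O_iO_j^*\|$ and $|\ip{y_i}{y_j}|$ are at most $p^{-3}$ for any two distinct ones. Let $e$ be the sum of the corresponding $y_i$. Then $|e|^2\ge p-1$. Expand $O_e^*O_eO_e^*O_e$ into $p^4$ products. In all but $p$ of them, two adjacent indices differ. Hence
\[
\|O_e\|^4\le pM^4+p^4\cdot p^{-3}M^2,
\]
and $\|O_e\|/|e|=O(p^{-1/4})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bounded}]
(1) Necessity follows from Theorem \ref{main}(b), since \eqref{gain} extends to $H$ by density.

Conversely, assume \eqref{incl}, and take the dissipative pair of Theorem \ref{main}(c). Fix $k$ and $\iota$ and drop them from the notation. The operator $\cR^\dagger\cS$ is closed and everywhere defined, hence bounded. For $h\in\Dom A$, the vector $\Theta h$ lies in the closed affine subspace $-\cR^\dagger\cS h+\ker\cR$. The terms of \eqref{lyap} that contain $w=\Theta h$ are
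\[
\ip{(I+D^*ND)w}{w}+2\ip{(B^*N+D^*NC)h}{w},
\]
where $C$ and $D$ are to be replaced by zero if $k=2$. For $h\in H$, let $\Theta'h$ minimize this expression over that affine subspace. Since $I+D^*ND\ge I$, the minimizer is unique and $\Theta'\in\cL(H,U)$. By construction $\Theta'$ satisfies \eqref{gain}, and it satisfies \eqref{lyap} with the same $N$. By Proposition \ref{dis} and Theorem \ref{main}(a),(b), these bounded gains belong to an optimal strategy.

\smallskip
(2) Assume (ii). By \eqref{are}, $\cS_k$ maps $\Dom A_k$ into $\Ran\cR_k$. If $A_k$ is bounded, then $\Dom A_k=H$. If $\dim U<\infty$, then $\Ran\cR_k$ is closed. In both cases \eqref{incl} holds, and (i) follows from (1).

Now let $\dim U=\infty$ and let $A=A_{k_0}(\iota_0)$ be unbounded. By Lemma \ref{small}, there are $e_j\in H$ with $|e_j|=j$ and $\|O_{e_j}\|^2\le2^{-j}$ for $j\ge1$. Put $\Xi h=(\ip{h}{e_j})_{j\ge1}$. For $h\in\Dom A$, apply the inequality $\phi(0)^2\le2\int_0^1(\phi^2+\phi'^2)\,dt$ to $\phi=O_{e_j}h$ and sum over $j$. This gives the first of the bounds
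\[
|\Xi h|_{l^2}^2\le2(|h|^2+|Ah|^2),\qquad\int_0^1|\Xi e^{tA}h|_{l^2}^2\,dt\le|h|^2,
\]
and the second follows directly from the choice of the $e_j$. So $\Xi$ is admissible. It has no bounded extension to $H$, because $|e_j|\to\infty$.

Identify $U$ with $H\oplus l^2$ and write $w=(w',w'')$. Let $\chi_k(\iota)$ equal $1$ at $(k_0,\iota_0)$ and $0$ otherwise. Fix $\mu$ larger than the constants $\mu_0$ in \eqref{Phi} for $A_1$ and $A_2$. Consider the homogeneous problem with $B_kw=w'$, $C_k=D_k=0$ and
\[
\ell_k(h,w)=|w'+\mu h|^2+\sum_{j\ge1}j^{-4}\big(w_j''-\chi_k\ip{h}{e_j}\big)^2.
\]
This is a continuous nonnegative quadratic form on $H\times U$, and $R_k$ is injective.

Put $\Theta_kh=(-\mu h,\chi_k\Xi h)$. The closed-loop states are $(A_k-\mu)$-trajectories, so $\Theta$ is a stabilizer by \eqref{Phi} and \eqref{glob}. The same is true of the bounded gains $h\mapsto(-\mu h,0)$. On $\Dom A_k\times U$ we have $\ell_k(h,w)=\ip{R_k(w-\Theta_kh)}{w-\Theta_kh}$. Hence $P_1=P_2=0$ is a stabilizing solution, and $\rho_k=0$.

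By Theorem \ref{main}, the problem is open-loop solvable. Since $\cR_k=R_k$ is injective, \eqref{crit} shows that optimal controls are unique. By Theorem \ref{main}(b), every optimal strategy has the gains $\Theta$. The gain $\Theta_{k_0}(\iota_0)$ is unbounded, so (i) fails.
\end{proof}

In the next example the unbounded optimal gain acts in the noise and has the largest order allowed by \eqref{half}.

\begin{example}\label{heat}
Let $H=U=L^2(0,1)$, let $\Delta$ be the Dirichlet Laplacian, and put $\Upsilon=(-\Delta)^{1/2}$. For $\nu:\cM\to[1,\infty)$, consider
\[
dX=\nu(\alpha(t))\Delta X\,dt+u\,dW,\qquad J=\E\int_s^\infty|\Upsilon^{-1}u-X|^2dt.
\]
Here $A_k=\nu\Delta$, $B_k=C_k=0$, $D_k=I$, and the weights are bounded. Since $|h|\le|\Upsilon h|$, the gains $\Theta_k=\Upsilon$ satisfy \eqref{lyap} with $N=3I$. So $P_1=P_2=0$ is the stabilizing solution, and $\cR_k=\Upsilon^{-2}$ is injective. By Theorem \ref{main}, the problem is solvable, and its only optimal strategy is
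\[
u=(-\Delta)^{1/2}X.
\]
On eigenfunctions of $\Delta$ we have $|\Upsilon h|=|h|^{1/2}|\Delta h|^{1/2}$. Hence the order $1/2$ in \eqref{half} cannot be lowered.
\end{example}

\section{Concluding Remarks}\label{sec:con}

For indefinite mean-field LQ problems with finitely many regimes and bounded control operators, the equivalence of open-loop and closed-loop solvability on an infinite horizon does not depend on the dimension of the state. The class of gains does: one must allow admissible operators in general. For otherwise bounded coefficients, Theorem \ref{bounded} says exactly when bounded gains are enough. We have not treated problems that are finite but not solvable. Nor have we treated boundary control: the boundedness of $B_k$ is used in \eqref{res} to identify the domain of the optimal generator, and again in Lemma \ref{closed}.

\end{document}
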